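# Concave kinks yield one-sample chaos in implicit features with a Gaussian basis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact global solutions of ridge-regularised problems with a fixed Gaussian basis, when the number of observations $d$ is proportional to the dimension. The loss depends on a fixed number of linear projections. It is nonnegative, consists of finitely many convex quadratic pieces, and has concave kinks but no convex ones. Examples are least squares with a ReLU link and nonnegative responses, truncated least squares, and mixtures of linear regressions.

Under moment and nondegeneracy conditions, at every sampling ratio and every positive ridge strength, we show that replacing one observation moves the global minimiser by a constant distance, with probability bounded away from zero. The cause is the presence of distant competitors within $O(1)$ of a minimum of order $d$. For the ReLU latent variable model behind the deep equilibrium kernel, the expected kernel of the exact features drops by a constant between identical inputs and inputs of correlation $1-1/d$. None of its limits is therefore continuous. The constants are not explicit.

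## 1 Introduction

**Implicit features and their kernels.** A feature may be specified as the minimiser of an objective that depends on the input. Tsuchida & Ong (2023) study inner products of such features in a latent variable model. They run stochastic gradient descent, draw a fresh Gaussian basis at each step, and let the feature dimension $m$ outgrow the data dimension $d$. The inner products then follow a deterministic recursion, which defines their deep equilibrium kernel.

For the ReLU link, this recursion contains the arc-cosine kernel of order zero, whose slope is infinite on the diagonal. Whether the recursion contracts is left open there. The infinite slope suggests a question about the optimisation problem itself. If the basis is held fixed and the problem is solved exactly, does the feature depend continuously on the input in high dimensions?

**Stability of minimisers.** Reading the rows of the basis as covariates turns the same objective into an empirical risk. For a smooth convex loss with a ridge penalty, one observation moves the minimiser by $O_P(d^{-1/2})$. Leave-one-out analyses rely on this movement being small.

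**Our contribution.** We work with a Gaussian basis, $d/m\to\alpha\in(0,\infty)$, a ridge penalty, and piecewise quadratic losses with concave kinks (Assumptions 1–3). For every $\alpha$ and every positive ridge strength we prove the following.

- With probability bounded away from zero, the parameters within $O(1)$ of the minimum are not all close to a subspace of any prescribed dimension (Theorem 1).
- With probability bounded away from zero, replacing a single observation moves the global minimiser by a constant (Theorem 2).
- In the ReLU latent variable model, the expected kernel of the exact features has a jump at the diagonal in every limit (Theorem 4).

The first two results allow several interacting weight vectors. They also allow a planted signal, including a noiseless ReLU teacher observed at an arbitrarily large fixed sampling ratio.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ do not depend on $d$. "Whp" means with probability tending to one as $d\to\infty$. All selections of minimisers and supergradients are measurable.

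### 2.2 Semiconcave functions

A function $f$ is $\beta$-semiconcave if $f-\beta|\cdot|^2/2$ is concave. At each point $h$ it then has a *supergradient* $g$, satisfying
$$f(h+r)\le f(h)+g^\top r+\tfrac\beta2|r|^2\quad\text{for all }r,\qquad\text{and hence}\qquad |g|^2\le 2\beta\,\big(f(h)-\inf f\big).\tag{1}$$
Every supergradient vanishes at a minimiser. If $f\ge0$, then $\sqrt f$ is $\sqrt{\beta/2}$-Lipschitz. We call a point of nondifferentiability of such a function a *concave kink*.

### 2.3 Earlier work

**Stable regimes.** Stability under convexity is classical (Bousquet & Elisseeff, 2002) and underlies the leave-one-out analysis of El Karoui et al. (2013). Asgari et al. (2025) note that it is difficult to guarantee otherwise. Vilucchio et al. (2025) prove the replica symmetric formula for weakly convex losses under a replicon condition. For smooth losses, Montanari & Saeed (2026) give conditions under which the landscape trivialises, at the level of exponential rates, once $\alpha$ is large. A loss with a concave kink is neither smooth nor weakly convex.

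**Complex regimes.** Montanari & Zhou (2026) study algorithmic thresholds for empirical risks with many separated minima. Wang et al. (2026) show that benign population geometry need not transfer to a nonsmooth empirical risk. For Gaussian fields and spin glasses, chaos and multiple valleys are established by Chatterjee (2009), Ding et al. (2015) and Chen et al. (2018). There the energy gap between valleys may grow with the dimension. Our gap is bounded, and our perturbation is a single observation.

**Borrowed ideas.** The first half of our proof is a form of the cavity method (Mézard et al., 1987), combined with a projection lemma in the spirit of Dvoretzky's theorem. The second half is a Kac–Rice count, as in Maillard et al. (2020) and Asgari et al. (2025). For one projection, the function $S$ of Lemma 12 appears in the rate function of Montanari & Saeed (2026).

## 3 Main results

### 3.1 Setting and assumptions

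Fix integers $K\ge1$ and $p\ge0$, and a ridge strength $\lambda>0$. Observation $i$ consists of a response $y_i$, in a closed subset of a Euclidean space, and a vector $v_i=(u_i,x_i)\in\mathbb R^p\times\mathbb R^m$. The matrices with rows $v_i$ and $x_i$ are $V$ and $X$.

The parameter $\Phi=(\Theta,W)$ stacks $\Theta\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{m\times K}$. The objective and its near-minimisers are
$$L(\Phi)=\sum_{i=1}^d\ell(y_i,\Phi^\top v_i)+\frac{\lambda m}{2}|\Phi|^2,\qquad \mathcal N_\Delta=\{\Phi:L(\Phi)\le\min L+\Delta\}.\tag{2}$$

**Assumption 1.** The observations are i.i.d. and $d/m\to\alpha\in(0,\infty)$. The law of $z_i=(u_i,y_i)$ is fixed, and $x_i\sim\mathcal N(0,I_m)$ is independent of $z_i$. Also $\mathbb E|u|^4+\mathbb E\,\ell(y,0)^2<\infty$.

By rotation, this covers standard Gaussian covariates with responses that depend on finitely many of their projections.

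**Assumption 2.** The loss $\ell\ge0$ is continuous, and every $\ell(y,\cdot)$ is $\beta$-semiconcave. At every point, $\ell$ equals one of finitely many *pieces* $\ell_1,\dots,\ell_J$. Each $\ell_j(y,\cdot)$ is a convex quadratic with Hessian at most $\beta I$ and coefficients continuous in $y$.

**Assumption 3.**

(a) For every $\Theta$ and every nonzero $e\in\mathbb R^K$, with positive probability the line $\Theta^\top u+\mathbb Re$ contains a kink of $\ell(y,\cdot)$.

(b) With positive probability, $\ell(y,\cdot)$ has a nonzero supergradient at $0$.

### 3.2 Near ties and one-sample chaos

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold. For every $n\ge1$ there exist $\Delta,\nu>0$ such that, for all large $d$, the following holds with probability at least $\nu$. For every $n$-dimensional subspace of $\mathbb R^m$, some $(\Theta,W)\in\mathcal N_\Delta$ has a column of $W$ at distance at least $\nu$ from that subspace.*

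**Theorem 2.** *Suppose Assumptions 1, 2 and 3 hold. Fix any rule for selecting a global minimiser $(\Theta,W)$ of equation 2. Let $(\Theta',W')$ be selected after one uniformly chosen observation is replaced by an independent copy. There exists $\nu>0$ such that, for all large $d$,*
$$\mathbb P\big(|WW^\top-W'W'^\top|\ge\nu\big)\ge\nu.$$

Minimisers have norm $O(1)$, so this is a movement of constant relative size. The matrix $WW^\top$ ignores signs and permutations of the columns, so these symmetries do not explain it.

**Corollary 3.** *In the setting of Theorem 2, let $\widehat W$ be any estimator for which the same replacement changes $\widehat W\widehat W^\top$ by $o_P(1)$. Then $\mathbb P(|\widehat W\widehat W^\top-WW^\top|\ge\nu/3)\ge\nu/3$ for all large $d$.*

This follows from the triangle inequality, because the two data sets have the same law.

### 3.3 The kernel of the exact features

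Take $K=1$, $p=0$ and $\ell(y,h)=\frac12(y-\mathrm{ReLU}(h))^2$. Map a unit input $a\in\mathbb R^l$, $l\ge2$, to the data $y=\mathrm{ReLU}(\mathsf Ma)$, where $\mathsf M\in\mathbb R^{d\times l}$ is standard Gaussian and independent of $V$. Up to the parameterisation of $\lambda$, equation 2 is then the ReLU objective of Tsuchida & Ong (2023, Appendix G.2.5) with one fixed basis.

Let $\psi_a$ be a global minimiser, selected as a function of $(V,y)$. The expectation $\mathbb E[\psi_a^\top\psi_{a'}]$ depends only on $a^\top a'$. Call it $\kappa_d(a^\top a')$.

**Theorem 4.** *Let $d/m\to\alpha\in(0,\infty)$ and $\lambda>0$. There exists $\nu>0$ such that, for all large $d$,*
$$\kappa_d(1)-\kappa_d(\rho)\ge\nu\qquad\text{whenever }|\rho|\le1-1/d.$$
*In particular, every pointwise subsequential limit of $\kappa_d$ is discontinuous at $1$.*

### 3.4 Examples

The following losses satisfy Assumptions 2 and 3. Their moment condition holds if $\mathbb Ey^4<\infty$.

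**ReLU link.** Take $\ell=\frac12(y-\mathrm{ReLU}(h))^2$, with $y\ge0$ and $\mathbb P(y>0)>0$. Here $\ell-h^2/2=y^2/2-y\,\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)^2/2$ is concave, and there is a kink at $0$ when $y>0$.

**Truncated least squares.** Take $\ell=\frac12\min\{(y-h)^2,b^2\}$, with $\mathbb P(0<|y|<b)>0$.

**Mixtures of $K\ge2$ regressions.** Take $\ell=\frac12\min_j(y-h_j)^2$, with $y$ atomless given $u$. Any tie for the minimum at positive loss is a kink.

To check Assumption 3(a), choose $j$ with $e_j\ne0$. Near the point of the line where $h_j=y$, almost surely either $j$ is the unique winner or it ties with a component that is identical along the line. The second case gives a kink. In the first case, any other component $j'$ beats $j$ somewhere: where $h_{j'}=y$ if $e_{j'}\ne0$, and far along the line otherwise. A kink lies in between.

## 4 Conclusion

For the losses considered here, exact minimisation is unstable to a single observation at every finite sampling ratio. The result has several limits. The constants come from a compactness argument, and the probabilities are bounded below without being shown to tend to one. Convex kinks are excluded, so negative responses under the ReLU link and general ReLU networks are not covered. Theorem 4 concerns a fixed basis with $d$ proportional to $m$, and makes no claim about the regime $d/m\to0$.

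## A Tools

We use Gaussian concentration, the Efron–Stein inequality, Alexandrov's theorem on second derivatives of convex functions, and Lyapunov's theorem that an atomless vector measure has convex range.

We also use an elementary fact. If a continuous selection of finitely many smooth functions is differentiable at a point, its gradient there is the gradient of one of them. Indeed, each directional derivative agrees with that of some piece, and a real vector space is not a finite union of proper subspaces.

**Lemma 5.** *Fix $k$ and $M$. Let $\mathcal K\subset\mathbb R^{m\times K}$ be nonempty, with $|W|\le\delta$ on $\mathcal K$, and let $\Xi\in\mathbb R^{k\times m}$ be standard Gaussian. As $\delta\to0$, uniformly in $m$ and $\mathcal K$,*
$$\sup_{|R|\le M,\ \|A\|\le1}\big[\operatorname{dist}(AR,\Xi\mathcal K)-\operatorname{dist}(R,\Xi\mathcal K)\big]\to0\quad\text{in probability},$$
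*where $R\in\mathbb R^{k\times K}$ and $A\in\mathbb R^{k\times k}$.*

*Proof.* Put $f_k(R)=\mathbb E\operatorname{dist}(R,\Xi\mathcal K)$. By rotation invariance it depends only on $R^\top R$. Appending $k$ independent rows to $\Xi$ gives
$$f_k(AR)\le f_{2k}\begin{pmatrix}AR\\(I-A^\top A)^{1/2}R\end{pmatrix}=f_{2k}\begin{pmatrix}R\\0\end{pmatrix}\le f_k(R)+\sqrt k\,\delta.$$
For the last step, choose a nearly closest $W$ using the first $k$ rows only. Each distance is $\delta$-Lipschitz in $\Xi$, so its variance is at most $\delta^2$. It is also $1$-Lipschitz in $R$, so a finite net of pairs $(A,R)$ completes the proof. □

**Lemma 6.** *If $\zeta$ is a standard Gaussian vector and $b$ is deterministic, then $\mathbb P(\zeta+b\in\mathcal B)^2\le e^{|b|^2}\,\mathbb P(\zeta\in\mathcal B)$ for every measurable $\mathcal B$.*

*Proof.* Apply Cauchy–Schwarz to the likelihood ratio. □

**Lemma 7.** *Let $Q\succ0$ be $K'\times K'$. For small fixed $\eta$ and large $m$, the set $\{W\in\mathbb R^{m\times K'}:|W^\top W-Q|\le\eta\}$ has volume $(2\pi e/m)^{mK'/2}(\det Q)^{m/2}e^{O(\eta m)}$.*

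*Proof.* A matrix with i.i.d. $\mathcal N(0,Q/m)$ rows lies in this set whp. Its density on the set is the reciprocal of the stated expression. □

## B Analysis

We prove Theorem 1 by contradiction, through a series of lemmas. If all near-minimisers lie close to a subspace of bounded dimension, removing a few observations identifies the law of the fitted values as the proximal image of a Gaussian (Lemmas 9–11). A kink makes the proximal map jump (Lemma 12). The jump makes it exponentially unlikely that any stationary point has this law (Lemma 13).

### B.1 A priori bounds

Let $\mathcal E$ be the event
$$\|V\|^2\le Cm,\qquad \min_i|x_i|^2\ge m/2,\qquad \sum_i\ell(y_i,0)\le Cm.$$
It holds whp. On $\mathcal E$, the objective $L$ is $Cm$-semiconcave, as is any objective obtained by deleting loss terms. Points within $m$ of the minimum of any of these objectives have norm at most $C$.

Write $h_i=\Phi^\top v_i$, let $g_i$ be a supergradient of $\ell(y_i,\cdot)$ at $h_i$, and let $G$ have rows $g_i$.

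**Lemma 8.** *Suppose Assumptions 1, 2 and 3 hold.*

*(a) Whp every minimiser has $|W|\ge c$.*

*(b) For fixed $\Delta$, $\ \sup_{\mathcal N_\Delta}d^{-1}\sum_i|g_i|^4=O_P(1)$.*

*(c) On $\mathcal E$, every minimiser satisfies $X^\top G=-\lambda mW$. Moreover, for all $i$, all $r$ and every supergradient $g'$ at $h_i+r$,*
$$|\ell(y_i,h_i+r)-\ell(y_i,h_i)-g_i^\top r|\le C|r|^2,\qquad |g'-g_i|\le C|r|.\tag{3}$$

*Proof.* (a) Let $\Theta_1$ minimise $\alpha\mathbb E\ell(y,\Theta^\top u)+\lambda|\Theta|^2/2$, with value $L_1$. By the uniform law of large numbers and equation 1, bounded parameters with $|W|\le c$ have $L/m\ge L_1-Cc-o_P(1)$.

There is a supergradient $g(z)$ at $\Theta_1^\top u$ with $\mathbb E|g|^2>0$. If $\Theta_1=0$ this is Assumption 3(b). Otherwise it follows from $\alpha\mathbb E[ug^\top]=-\lambda\Theta_1$. With these supergradients,
$$L(\Theta_1,-\eta X^\top G/m)\le L(\Theta_1,0)-(\eta-C\eta^2)|X^\top G|^2/m.$$
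Since $|X^\top G|^2/m^2\to\alpha\mathbb E|g|^2$, a small $\eta$ makes $\min L/m$ smaller than $L_1$ by a constant. This proves (a).

(b) Let $\Phi^{-i}$ minimise the objective without term $i$. Every $\Phi\in\mathcal N_\Delta$ satisfies $\ell(y_i,h_i)\le\ell(y_i,(\Phi^{-i})^\top v_i)+\Delta$. By independence, the right side has bounded second moment on $\{|\Phi^{-i}|\le C\}$. Now apply equation 1 and Markov's inequality.

(c) The supergradient $V^\top G+\lambda m\Phi$ vanishes. Add $x_ir^\top/|x_i|^2$ to $W$. By semiconcavity, the terms other than the $i$th loss increase by at most $-g_i^\top r+C|r|^2$. Minimality shows that
$$r\mapsto\ell(y_i,h_i+r)-\ell(y_i,h_i)-g_i^\top r+C|r|^2$$
is nonnegative. This function is semiconcave and $O(|r|^2)$, so equation 1 gives both bounds. □

### B.2 A limit point

Suppose Theorem 1 fails for some $n$. Along a subsequence there are $\Delta_d\to\infty$, with $\Delta_d\le m/2$, and $\delta_d\to0$ such that whp
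$$\text{all columns of }W,\text{ over }\mathcal N_{2\Delta_d},\text{ lie within }\delta_d^{\,n+2}\text{ of one }n\text{-dimensional subspace.}\tag{4}$$

Fix a minimiser $\Phi^*=(\Theta^*,W^*)$, with gradient matrix $G^*$, and put $t_i=W^{*\top}x_i$. Let $\mu_d$ be the empirical law of $(z_i,t_i,g_i)$. We metrise weak convergence by countably many bounded continuous test functions. By Lemma 8, the statistic
$$\Big(\Theta^*,\ W^{*\top}W^*,\ \mu_d,\ d^{-1}\textstyle\sum_i|g_i|^4\Big)$$
is tight. Pass to a subsequence on which it converges in law, and choose a point in the support of the limit, with first three entries $(\Theta_0,Q,\mu)$.

Let $\mathcal A_\varepsilon$ be the event that $\mathcal E$ holds and the statistic is within $\varepsilon$ of this point. Then
$$\liminf_d\mathbb P(\mathcal A_\varepsilon)>0\quad\text{for every }\varepsilon>0.\tag{5}$$

By Lemma 8(a), $Q\ne0$. Let $\mathcal R$ be its range, let $P$ be the orthogonal projection onto $\mathcal R$, and put $\bar g=Pg$. Under $\mu$, the variable $z$ has its original law, and $t$ is square integrable and lies in $\mathcal R$.

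Equation 3 passes to the limit. Hence, at every point of the support of $\mu$, the function $\ell(y,\cdot)$ is differentiable at $\Theta_0^\top u+t$ with gradient $g$.

The fourth moment bound makes $tg^\top$ and $gg^\top$ uniformly integrable. On $\mathcal A_\varepsilon$, as $d\to\infty$ and $\varepsilon\to0$, we therefore have
$$G^{*\top}G^*/m\to\alpha\,\mathbb E_\mu[gg^\top],\qquad \alpha\,\mathbb E_\mu[tg^\top]=-\lambda Q.\tag{6}$$
The second identity shows that $\mathbb E_\mu[tt^\top]$ and $\mathbb E_\mu[\bar g\bar g^\top]$ are positive definite on $\mathcal R$.

### B.3 Removing a block of observations

Fix $k$, and relabel the observations by an independent uniform permutation. Let $L_0$ be $L$ without its first $k$ losses, and let $X_0$ contain the remaining rows of $X$. A minimiser of $L_0$ is independent of the first $k$ observations, so $0\le\min L-\min L_0=O_P(1)$.

Form $\Xi\in\mathbb R^{2k\times m}$ from $x_1,\dots,x_k$ and $k$ independent Gaussian *dummy* rows, which carry zero loss. Subscripts $1$ and $2$ denote the real and dummy halves of a matrix. Put $T=\Xi W^*$, and let $G_\Xi$ have rows $g_1,\dots,g_k$ followed by $k$ zero rows.

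By Markov's inequality there is a constant $M$, independent of $k$ and $\varepsilon$, such that
$$\mathcal M=\big\{|T|^2+|G_\Xi|^2\le Mk,\quad |T(I-P)|^2\le M\varepsilon k\big\}$$
has probability at least $1/2$ given $\mathcal A_\varepsilon$.

**Frames.** Given a set of parameters, pick columns of their $W$ parts one at a time, each farther than $\delta_d$ from the span of the earlier ones. Stop when none remains or $n+1$ have been picked.

In the latter case the picked columns span volume at least $\delta_d^{n+1}$. Under equation 4, any $n+1$ columns from $\mathcal N_{2\Delta_d}$ span volume at most $C\delta_d^{n+2}$. So if the picked parameters lie in $\mathcal N_{2\Delta_d}$ whp, then whp at most $n$ columns are picked.

A *frame* is an $m\times n$ matrix with orthonormal columns whose range contains the picked columns, or the first $n$ of them. Whp every column from the set is then within $\delta_d$ of this range.

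Let $U$ be a frame for $\{L_0\le\min L_0+\Delta_d\}$, built from the observations $i>k$. The picked parameters are independent of the first $k$ observations, so whp they lie in $\mathcal N_{2\Delta_d}$. Also, whp $\Phi^*$ belongs to this set. Hence $W^\perp=(I-UU^\top)W^*$ has norm at most $\sqrt K\delta_d$ whp. Define
$$\Omega=\Xi UU^\top W^*,\qquad R=T-\Omega=\Xi W^\perp.$$
The dummy rows are independent of $W^\perp$, so $R_2=o_P(1)$. Write $\omega_i$ for the rows of $\Omega$.

**Lemma 9.** *For fixed $k$,*
$$\sum_{i\le k}\ell(y_i,h_i)\le\inf_{\|A\|\le1}\sum_{i\le k}\ell\big(y_i,\Theta^{*\top}u_i+\omega_i+(AR_1)_i\big)+o_P(1).$$

*Proof.* The quantity $(\Theta,\,U^\top W,\,L_0(\Phi)-\min L_0)$ is $O_P(1)$ at $\Phi^*$. Partition a large bounded set of its values into finitely many cells of diameter $\eta$.

For each cell, let $\mathcal K$ contain those matrices $(I-UU^\top)W$ that come from the cell and have norm at most $\sqrt K\delta_d$. These sets are independent of $\Xi_1$, so Lemma 5 applies to all the nonempty ones simultaneously.

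For the cell of $\Phi^*$, we have $R_1\in\Xi_1\mathcal K$ and $R_1=O_P(1)$. So, uniformly over $\|A\|\le1$, that cell contains a $\Phi'$ with $\Xi_1(I-UU^\top)W'=AR_1+o_P(1)$.

Now use $L(\Phi^*)\le L(\Phi')$ and $|L_0(\Phi')-L_0(\Phi^*)|\le\eta$. Since $z_1,\dots,z_k$ and $\Xi U$ are tight, the asserted inequality holds with error $O_P(\eta)+o_P(1)$. Let $\eta\to0$. □

The next lemma extracts information from stationarity along the rows of $\Xi$.

**Lemma 10.** *Fix $\varepsilon\in(0,1/2)$ and $k$. There is a finite family of pairs $(G^\iota,Y^\iota)$, of size independent of $k$ and $d$, with the following properties.*

*(a) The law of $(\Xi U,Y^\iota)$ is invariant under left multiplication by orthogonal $2k\times2k$ matrices. Given $G^\iota$, the rows of $Y^\iota$ are i.i.d. $\mathcal N(0,G^{\iota\top}G^\iota/m)$. On $\mathcal E$, $|G^\iota|^2\le Cm$.*

*(b) On $\mathcal M$, outside an event of probability $e^{-k}+o(1)$, there exist $\iota$, a matrix $B\in\mathbb R^{2k\times K}$ with rows in $\mathcal R$, and a $K\times K$ matrix $\Gamma=P\Gamma$ such that*
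$$|G^{\iota\top}G^\iota-G^{*\top}G^*|\le C\varepsilon m,\qquad |B-T|+|G_\Xi+Y^\iota+B\Gamma|\le C\sqrt{\varepsilon k}.$$
*The constant $C$ does not depend on $k$ or $\varepsilon$.*

*Proof.* Put $O=(\Xi\Xi^\top)^{-1/2}\Xi$, $\Pi=I-O^\top O$ and $Z=X_0O^\top$. The matrix $Z$ is standard Gaussian and independent of $\mathcal G=\sigma(\Xi,X_0\Pi,z_1,\dots,z_d)$. Also $\Xi\Xi^\top/m\to I$ in probability, so $B^*=\sqrt m\,OW^*$ equals $T+o_P(1)$.

*Reference points.* Let $\mathcal N'$ be the set of parameters with $OW=0$ that are within $\Delta_d$ of the minimum of $L_0$ under this constraint. Semiconcavity at $\Phi^*$ gives
$$L(\Theta^*,\Pi W^*)\le\min L+C|B^*|^2=\min L+O_P(1).$$
On bounded parameters with $OW=0$, we have $L-L_0=O_P(1)$ uniformly. Thus whp $\mathcal N'$ contains $(\Theta^*,\Pi W^*)$ and is contained in $\mathcal N_{2\Delta_d}$.

Let $U'$ be a frame for $\mathcal N'$ inside the range of $\Pi$, chosen as a function of $(\Pi,X_0\Pi,(z_i)_{i>k})$. Let $\iota=(\Theta,E)$ run over an $\varepsilon$-net of a large ball in $\mathbb R^{p\times K}\times\mathbb R^{n\times K}$, and set $\Phi^\iota=(\Theta,U'E)$. Let $G^\iota$ contain supergradients at $\Phi^\iota$ for the observations $i>k$, and put $Y^\iota=Z^\top G^\iota/\sqrt m$.

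Rotating $\Xi$ on the left fixes $U$, $\Pi$ and $G^\iota$, and rotates $\Xi U$ and $Y^\iota$ together. This proves (a).

*Constrained minimisers.* Let $B$ run over an $\varepsilon\sqrt k$-net of the matrices with rows in $\mathcal R$ and norm at most $\sqrt{Mk}$. There are at most $e^{Ck\log(1/\varepsilon)}$ pairs $(B,\iota)$. Let $\Phi^{B,\iota}$ minimise $L$ subject to
$$\sqrt m\,OW=B,\qquad |(\Theta,\Pi W)-\Phi^\iota|\le2\varepsilon,$$
and let $G^{B,\iota}$ contain its supergradients for $i>k$.

Under these constraints, $X_0W=X_0\Pi W+ZB/\sqrt m$. So $G^{B,\iota}$ is determined by $\mathcal G$ and $ZB$. Let $\Pi_B$ project $\mathbb R^{2k}$ orthogonally to the columns of $B$. Then $Z\Pi_B$ is independent of $\mathcal G$ and $ZB$. By Gaussian concentration and a union bound, with probability at least $1-e^{-k}$, all pairs satisfy
$$|\Pi_BZ^\top(G^{B,\iota}-G^\iota)|\le C\sqrt{k\log(1/\varepsilon)}\;|G^{B,\iota}-G^\iota|.\tag{7}$$

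*Choice of the pair.* Choose $\iota$ with $|(\Theta^*,\Pi W^*)-\Phi^\iota|\le2\varepsilon$. On $\mathcal M$, choose $B$ with $|B-B^*|\le C\sqrt{\varepsilon k}$. The point $(\Theta^*,\Pi W^*+O^\top B/\sqrt m)$ is feasible, so $L(\Phi^{B,\iota})\le\min L+C\varepsilon k$. By equation 1, every supergradient of $L$ at $\Phi^{B,\iota}$ has norm at most $C\sqrt{\varepsilon km}$.

Multiply its $W$ part by $O/\sqrt m$, and use equation 3 on the first $k$ observations. This gives
$$|G_\Xi+Z^\top G^{B,\iota}/\sqrt m+\lambda B|\le C\sqrt{\varepsilon k}.$$
Both $\Phi^{B,\iota}$ and $\Phi^\iota$ are within $C\varepsilon$ of $\Phi^*$. By equation 3, both $G^{B,\iota}$ and $G^\iota$ are within $C\varepsilon\sqrt m$ of the corresponding rows of $G^*$. This gives the first bound in (b). Combined with equation 7, it also gives $|\Pi_B(G_\Xi+Y^\iota)|\le C\sqrt{\varepsilon k}$, and hence the second. □

### B.4 The law of the fitted values

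For $t\in\mathcal R$, write $f_z(t)=\ell(y,\Theta_0^\top u+t)$, and let $f_{z,j}$ be the corresponding restrictions of the pieces.

**Lemma 11.** *There is a symmetric positive definite $\chi$ on $\mathcal R$ such that, under $\mu$:*

*(a) $\omega=t+\chi\bar g$ has law $\mathcal N(0,Q)$ and is independent of $z$;*

*(b) almost surely, $t$ minimises $f_z(t')+\frac12(t'-\omega)^\top\chi^{-1}(t'-\omega)$ over $t'\in\mathcal R$;*

*(c) $\alpha\,\chi\,\mathbb E[\bar g\bar g^\top]\,\chi=Q$.*

*Proof.* Fix $\varepsilon$, let $d\to\infty$, and then let $k\to\infty$. The following approximations hold with probability tending to one.

1. The empirical law of $(z_i,t_i,g_i)_{i\le k}$ is close to $\mu_d$, by the random relabelling.
2. The i.i.d. pairs $(z_i,U^\top x_i)_{i\le k}$ obey the law of large numbers, including for $\ell(y,0)$, $|u|^2$ and $|U^\top x|^2$.
3. For every $\iota$, the matrix $Y^{\iota\top}Y^\iota/(2k)$ is close to $G^{\iota\top}G^\iota/m$, and the Gram matrices of the two halves of $(\Xi U,Y^\iota)$ differ by $o(k)$. Both follow from Lemma 10(a).

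By equation 5, the limiting probability of $\mathcal A_\varepsilon\cap\mathcal M$ has a positive lower bound that does not depend on $k$. We can therefore choose a sequence of outcomes in these events, with $\varepsilon\to0$ and $k,d\to\infty$, along which all these approximations and those of §B.3 hold.

The matrices $\Gamma$ of Lemma 10 remain bounded, because $\mathbb E_\mu[tt^\top]\succ0$ on $\mathcal R$. Pass to a subsequence on which $\Gamma$, $U^\top W^*$ and the empirical law of $(z_i,\omega_i,t_i,g_i)_{i\le k}$ converge. In the limit, $(z,t,g)$ has law $\mu$, and $\omega\sim\mathcal N(0,Q)$ is independent of $z$. Put $r=t-\omega$.

*The covariance of $r$.* On the dummy rows, $G_\Xi$ vanishes and $T=\Omega+o(1)$. Lemma 10 therefore gives $|Y^\iota_2+\Omega_2\Gamma|=o(\sqrt k)$. The agreement of the Gram matrices transfers this to the real rows, so $|Y^\iota_1+\Omega_1\Gamma|=o(\sqrt k)$.

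Using Lemma 10 again, with equation 6, we obtain in the limit
$$g=-\Gamma^\top r,\qquad \alpha\,\mathbb E[gg^\top]=\Gamma^\top Q\Gamma.$$
Since $\mathbb E[\bar g\bar g^\top]\succ0$ on $\mathcal R$, the matrix $\Gamma P$ is invertible on $\mathcal R$. It follows that
$$\alpha\,\mathbb E[rr^\top]=Q.\tag{8}$$

*Optimality of $r$.* Let $\varrho$ be a bounded continuous $\mathcal R$-valued function of $(z,\omega,t,g)$ with $\mathbb E[\varrho\varrho^\top]\prec\mathbb E[rr^\top]$ on $\mathcal R$. Let $R'$ contain its values on the real rows. Eventually $R'^\top R'\preceq(R_1P)^\top R_1P$, so $R'=AR_1P$ for some $\|A\|\le1$.

We have $|R_1(I-P)|=o(\sqrt k)$, and $\sqrt\ell$ is Lipschitz in $h$. Lemma 9 therefore yields
$$\mathbb Ef_z(\omega+r)\le\mathbb Ef_z(\omega+\varrho).$$
Here lower semicontinuity handles the left side, and item 2 gives uniform integrability on the right. By scaling and density, the inequality extends to all $\varrho\in L^2$ with $\mathbb E[\varrho\varrho^\top]\preceq\mathbb E[rr^\top]$.

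The limit law is atomless. By Lyapunov's theorem, the pairs $(\mathbb E[\varrho\varrho^\top],\mathbb Ef_z(\omega+\varrho))$ form a convex set. The choice $\varrho=0$ is strictly feasible. Hence there is a Lagrange multiplier $\Lambda\succeq0$ such that $r$ minimises $\mathbb E[f_z(\omega+\varrho)+\varrho^\top\Lambda\varrho/2]$ over $L^2$.

So $r$ minimises the integrand almost surely, and $\bar g=-\Lambda r$. Nondegeneracy of $\bar g$ forces $\Lambda\succ0$. Take $\chi=\Lambda^{-1}$ and use equation 8. □

From now on identify $\mathcal R$ with $\mathbb R^{K'}$, and write $\Lambda=\chi^{-1}$. Define the convex function
$$\varphi_z(\omega)=\max_t\big[\omega^\top\Lambda t-\tfrac12t^\top\Lambda t-f_z(t)\big].$$
For almost every $\omega$ the maximiser is unique and equals $\operatorname{prox}_z(\omega)=\chi\nabla\varphi_z(\omega)$. By Lemma 11, $t=\operatorname{prox}_z(\omega)$ almost surely.

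At a maximiser $f_z$ is differentiable, so $t+\chi\nabla f_{z,j}(t)=\omega$ for some $j$. Let $j(z,\omega)$ be the least such index, and let $D$ be the Hessian of that piece.

**Lemma 12.** *For $\Sigma\succ0$, let $S(\Sigma)=\lambda\operatorname{tr}\Sigma-\log\det\Sigma+\alpha\,\mathbb E\log\det(I+\Sigma D)$. There exists $\Sigma\succ0$ with $S(\Sigma)<S(\chi)$.*

*Proof.* On each set where $j(z,\cdot)$ is constant, $\operatorname{prox}_z$ is affine with derivative $(I+\chi D)^{-1}$. By Alexandrov's theorem, its distributional derivative is $(I+\chi D)^{-1}d\omega+\chi\sigma_z$. Here $\sigma_z\succeq0$ is the singular part of the Hessian of $\varphi_z$.

If $\sigma_z=0$, then $\nabla\varphi_z$ is Lipschitz. Since $\varphi_z$ is superlinear, $\operatorname{prox}_z$ is then continuous and onto, so $t$ has full support in $\mathcal R$ given $z$. By §B.2, for almost every such $z$ the loss has no kink on $\Theta_0^\top u+\mathcal R$. Assumption 3(a) therefore gives $\sigma_z\ne0$ with positive probability.

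Let $\gamma_Q$ be the density of $\mathcal N(0,Q)$. With $r=t-\omega$, Gaussian integration by parts gives
$$\mathbb E[r\omega^\top]Q^{-1}=\mathbb E(I+\chi D)^{-1}-I+\chi\,\mathbb E\!\int\gamma_Q\,d\sigma_z.$$
Since $r=-\chi\bar g$, equation 6 gives $\alpha\mathbb E[rt^\top]=\lambda\chi Q$. Subtracting equation 8 gives $\alpha\mathbb E[r\omega^\top]Q^{-1}=\lambda\chi-I$. Taking traces,
$$\frac{d}{ds}S(s\chi)\Big|_{s=1}=\lambda\operatorname{tr}\chi-K'+\alpha\,\mathbb E\operatorname{tr}\big[I-(I+\chi D)^{-1}\big]=\alpha\,\mathbb E\operatorname{tr}\Big[\chi\!\int\gamma_Q\,d\sigma_z\Big]>0.$$
Take $\Sigma=s\chi$ with $s$ slightly below $1$. □

### B.5 Counting stationary points

**Lemma 13.** *For small enough $\varepsilon$, $\ \mathbb P(\mathcal A_\varepsilon)\to0$.*

*Proof.* In this proof, $W^*$, $G^*$, $t_i$ and $g_i$ denote their projections onto $\mathcal R$. Put $N=mK'$.

For a pattern $s\in\{1,\dots,J\}^d$ and $T\in\mathbb R^{d\times K'}$, let $G^s(T)$ have rows $\nabla f_{z_i,s_i}(T_i)$. Let $D_i$ be the Hessian of $f_{z_i,s_i}$. The map
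$$F_s(W)=X^\top G^s(XW)+\lambda mW$$
is affine on $\mathbb R^{m\times K'}$, with linear part $H_s=\sum_ix_ix_i^\top\otimes D_i+\lambda mI$. Let $W_s$ be its unique zero.

Fix $\Sigma$ from Lemma 12 and a small $\eta>0$. Constants below do not depend on $\eta$. Approximating level sets by continuity sets, choose $\tilde\jmath(z,\omega)$ that is almost everywhere locally constant and equals $j(z,\omega)$ with probability at least $1-\eta$.

Writing $G=G^s(T)$, call $(s,W,T)$ *typical* if:

(i) $|W^\top W-Q|+|G^\top G/m-\Lambda Q\Lambda|+|T^\top G/m+\lambda Q|\le\eta$;

(ii) $d^{-1}\sum_i\log\det(I+\Sigma'D_i)$ is within $C\eta$ of $\mathbb E\log\det(I+\Sigma'D)$, for $\Sigma'\in\{\Sigma,\chi\}$;

(iii) $s_i=\tilde\jmath(z_i,T_i+\chi G_i)$ for all but $3\eta d$ indices.

*Step 1: the minimiser supplies a typical pattern.* Let $\eta'>0$. On $\mathcal A_\varepsilon$, set $s_i=\tilde\jmath(z_i,t_i+\chi g_i)$ if the gradient of this piece at $t_i$ is at distance less than $\eta'$ from $g_i$. Otherwise choose a piece whose gradient at $h_i$ equals that of $\ell(y_i,\cdot)$. By the portmanteau theorem, for small $\varepsilon$ the second case occurs at most $2\eta d$ times.

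This choice gives $|G^s(XW^*)-G^*|\le C(\eta'+\sqrt\varepsilon)\sqrt d$. Stationarity and $H_s\succeq\lambda mI$ then give $|W_s-W^*|\le C(\eta'+\sqrt\varepsilon)$.

Choose $\eta'$ small, then $\varepsilon$ small, then $d$ large. By equation 6, Lemma 11(c) and the local constancy of $\tilde\jmath$, the triple $(s,W,XW)$ is typical whenever $|W-W_s|\le\eta'$.

The function $(2\pi)^{-N/2}\det H_s\,e^{-|F_s(W)|^2/2}$ is a Gaussian density. At least half of its mass lies within $2\sqrt N/(\lambda m)=o(1)$ of $W_s$. So, on $\mathcal A_\varepsilon$,
$$\frac12\le\sum_s\det H_s\int(2\pi)^{-N/2}e^{-|F_s(W)|^2/2}\,\mathbf 1\{(s,W,XW)\text{ typical}\}\,dW.\tag{9}$$

*Step 2: the determinants.* Condition on $z_1,\dots,z_d$. The squared norm of the gradient of $\log\det H_s$ in $X$ is at most $4\beta K'\operatorname{tr}H_s^{-1}\le C$.

Gaussian concentration has two consequences. Outside probability $J^de^{-c\eta^2m^2}$, every pattern satisfies $\log\det H_s\le\mathbb E\log\det H_s+\eta m$. Also,
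$$Ce^{-\frac12\mathbb E\log\det H_s}\ge\mathbb E(\det H_s)^{-1/2}=(2\pi)^{-N/2}\!\int e^{-\lambda m|W|^2/2}\prod_i\det(I+W^\top WD_i)^{-1/2}\,dW.$$
Restrict the integral to $|W^\top W-\Sigma|\le\eta$ and use Lemma 7. Whp, every pattern satisfying (ii) then has
$$\det H_s\le(m/e)^N\,e^{mS(\Sigma)+C\eta m}.\tag{10}$$

*Step 3: the remaining expectation.* Fix $W$, and condition also on $T=XW$. The component of $F_s(W)$ orthogonal to the columns of $W$ consists of $m-K'$ independent $\mathcal N(0,G^\top G)$ rows. For typical triples,
$$\mathbb E\big[e^{-|F_s(W)|^2/2}\mid T\big]\le\det(I+G^\top G)^{-(m-K')/2}\le m^{-N/2}(\det Q)^{-m/2}(\det\chi)^m\,e^{C\eta m}.\tag{11}$$

The rows of $T$ are i.i.d. $\mathcal N(0,W^\top W)$. For each $s$, change variables to $\Omega=T+G\chi$. The Jacobian is $\prod_i\det(I+\chi D_i)$. By (i),
$$\Omega^\top\Omega=T^\top T-\lambda m(Q\chi+\chi Q)+mQ+O(\eta m).$$
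The Gaussian density at $T$ is therefore the density at $\Omega$ times $e^{N/2-\lambda m\operatorname{tr}\chi+O(\eta m)}$. For each $\Omega$, at most $e^{Cm\eta\log(1/\eta)}$ patterns satisfy (iii). Hence
$$\sum_s\mathbb P\big((s,W,XW)\text{ typical}\big)\le\exp\Big(\tfrac N2-\lambda m\operatorname{tr}\chi-\alpha m\,\mathbb E\log\det(I+\chi D)+Cm\eta\log\tfrac1\eta\Big).\tag{12}$$

By Lemma 7, the admissible $W$ have volume at most $(2\pi e/m)^{N/2}(\det Q)^{m/2}e^{C\eta m}$. Multiply this by $(2\pi)^{-N/2}$ and by the bounds in equations 10, 11 and 12. The powers of $m$, $2\pi$ and $\det Q$ cancel, as do the multiples of $N$ in the exponent. Markov's inequality applied to equation 9 gives
$$\mathbb P(\mathcal A_\varepsilon)\le o(1)+2\exp\Big(m\big[S(\Sigma)-S(\chi)+C\eta\log\tfrac1\eta\big]\Big).$$
For small $\eta$, the exponent is negative by Lemma 12. □

*Proof of Theorem 1.* If the theorem fails, then equation 5 holds. This contradicts Lemma 13. □

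## C From near ties to instability

Both proofs add a small amount of Gaussian noise to the data. A bounded shift of that noise makes a distant competitor win, and Lemma 6 removes the shift.

*Proof of Theorem 2.* Let $\Phi^*$ be the selected minimiser. By Theorem 1 with $n=K$, with probability at least $\nu_0>0$ there is $\widetilde\Phi\in\mathcal N_\Delta$ with the following property. The component $W^\perp$ of $\widetilde W$ orthogonal to the columns of $W^*$ has norm at least $\nu_0$.

Let $\widetilde G$ contain supergradients $\tilde g_i$ at $\widetilde\Phi$. Equation 1 gives $|X^\top\widetilde G+\lambda m\widetilde W|\le C\sqrt m$. Multiplying on the right by $W^{\perp\top}$ shows that $\sum_i|W^\perp\tilde g_i|^2\ge cd$.

Call $i$ *useful* if $|W^\perp\tilde g_i|\ge c_1$. By Lemma 8(b) and Cauchy–Schwarz, for a small $c_1>0$, with probability at least $\nu_0/2$ the competitor exists and at least $c_1d$ indices are useful.

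For useful $i$, let $e_i$ be the unit vector along $W^\perp\tilde g_i$. It is orthogonal to the columns of $W^*$. By equation 1, for a small constant $\eta$, replacing $x_i$ by $x_i-\eta e_i$ lowers the $i$th loss at $\widetilde\Phi$ by at least $\eta c_1/2$.

Choose a uniform $k$-subset $\mathcal I$ of the observations, independently of the data. For $i\in\mathcal I$, put
$$x_i'=\sqrt{1-\tau}\,x_i+\sqrt\tau\,\zeta_i,\qquad x_i''=x_i'-\eta e_i\mathbf 1\{i\text{ useful}\},$$
with independent standard Gaussian $\zeta_i$. Let $L'$ and $L''$ be the resulting objectives.

For fixed $k$, we have $\min L'\le L'(\Phi^*)\le\min L+O_P(\sqrt\tau)$. The two data sets are exchangeable, so also $\min L'\ge\min L-O_P(\sqrt\tau)$. Take $k$ large and then $\tau$ small, both independent of $d$. With probability at least $\nu_0/4$,
$$\min L'\ge\min L-1,\qquad L''(\widetilde\Phi)\le\min L-3.$$

On this event, the selected minimiser $\Phi''$ of $L''$ satisfies $L'(\Phi'')-L''(\Phi'')\ge2$. Its total $L''$-loss on $\mathcal I$ is at most $\min L$ minus the minimum of the objective without $\mathcal I$, and this difference is $O_P(1)$.

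By equation 1, with probability at least $\nu_0/8$, some useful $i\in\mathcal I$ must therefore have $|W''^\top e_i|\ge c$. Since $W^{*\top}e_i=0$, it follows that $|W''W''^\top-W^*W^{*\top}|\ge c^2$.

Given the data and $\mathcal I$, passing from $x'$ to $x''$ shifts $\zeta$ by a vector of squared norm at most $k\eta^2/\tau$. By Lemma 6, the minimiser for the unshifted data $\mathcal D'$ also moves by this much with probability bounded below.

Let $F=WW^\top\mathbf 1\{|W|\le C\}$, evaluated at the selected minimiser. The truncation is inactive whp. The original data $\mathcal D$ and the data $\mathcal D'$ have the same law and agree outside $\mathcal I$. Let $\mathcal D^{(i)}$ be $\mathcal D$ with observation $i$ resampled. The Efron–Stein inequality, applied conditionally on the observations outside $\mathcal I$, gives
$$c\le\mathbb E|F(\mathcal D)-F(\mathcal D')|^2\le\frac{2k}{d}\sum_{i=1}^d\mathbb E|F(\mathcal D)-F(\mathcal D^{(i)})|^2.$$
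Since $F$ is bounded and $k$ is fixed, the theorem follows. □

*Proof of Theorem 4.* Given $V$, the feature is a square integrable function of the standard Gaussian vector $\xi=\mathsf Ma$. Its Hermite expansion gives $\kappa_d(\rho)=\sum_jc_j\rho^j$ with all $c_j\ge0$. So it suffices to treat $\rho=1-1/d$.

Write $A(w)=\mathrm{ReLU}(Vw)$. Up to a term free of $w$, the objective is
$$L_y(w)=\tfrac12|A(w)|^2+\tfrac{\lambda m}2|w|^2-y^\top A(w).$$
The sum of its first two terms is $\lambda m$-strongly convex.

Let $w_1$ be the selected minimiser. By Theorem 1, with probability at least $\nu_0>0$ there is $w_2\in\mathcal N_\Delta$ with $|w_2-w_1|\ge\nu_0$. Each coordinate of $A$ at the midpoint lies between its values at $w_1$ and $w_2$. The midpoint cannot beat the minimum, so
$$\sum_iy_i\,|A(w_2)_i-A(w_1)_i|\ge\lambda m\nu_0^2/4-\Delta.$$
For a small constant $b>0$, indices with $\xi_i\le b$ contribute at most half of the right side. Hence, on this event and outside probability $o(1)$, the vector with entries $e_i=(A(w_2)-A(w_1))_i\,\mathbf 1\{\xi_i>b\}$ satisfies $c\sqrt d\le|e|\le C\sqrt d$.

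Let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector, and let $y'=\mathrm{ReLU}(\xi')$. ReLU is convex and $A\ge0$, so for $w\in\{w_1,w_2\}$,
$$L_{y'}(w)-L_y(w)\le-\sum_iA(w)_i\,\mathbf 1\{\xi_i>0\}(\xi_i'-\xi_i)=O_P(1).$$
Exchangeability of $(\xi,\xi')$ then gives $\min L_{y'}-\min L_y=O_P(1)$. So for some constant $\Delta'$, with probability at least $\nu_0/2$, the competitor exists and $L_{y'}(w_2)\le\min L_{y'}+\Delta'$.

Put $\xi''=\xi'+se/d$, for a constant $s$. Whp both $\xi_i'$ and $\xi_i''$ are positive wherever $\xi_i>b$, so $y''=y'+se/d$. Comparing the selected minimiser $w''$ for $y''$ with $w_2$ gives
$$e^\top\big(A(w_2)-A(w'')\big)\le\Delta'd/s.$$
Also $e^\top(A(w_2)-A(w_1))=|e|^2$. For large $s$ we obtain $|A(w'')-A(w_1)|\ge|e|/2$, and hence $|w''-w_1|\ge c$.

The shift of $\zeta$ is determined by $(V,\xi)$, and its norm is $s|e|/(d\sqrt{1-\rho^2})\le Cs$. By Lemma 6, the features for $\xi$ and $\xi'$ are at distance at least $c$ with probability bounded below. Their expected squared distance equals $2(\kappa_d(1)-\kappa_d(\rho))$, which completes the proof. □
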